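# A Sharp Rank Barrier for Correcting Auto-Differentiation in Neural-ODE Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a network be trained to convergence with a post-processed gradient? For a Leapfrog ODE-net with $L$ layers, Xu, Chen and Li recover the neural-ODE gradient to second order by multiplying the output of auto-differentiation by a fixed matrix of rank at least $L-2$. We prove that if corrected gradient descent is to follow the neural ODE for all training times, the matrix must have rank at most $L/2+o(L)$. No structure is assumed of the matrix. For explicit linear multistep methods satisfying a nondegeneracy condition, and for corrections that never point uphill, we determine the exact largest fraction $\kappa$ of the parameters that can be trained. It is attained with error $O(L^{-2+\varepsilon})$, uniformly in training time. The fraction is $1$ exactly for strongly stable methods. It is $1/2$ for Leapfrog and $1/4$ for Milne's predictor, can be arbitrarily small, and depends discontinuously on the coefficients of the method.

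## 1. Introduction

What does it cost to correct auto-differentiation? An ODE-net is a discretization of a neural ODE [2], and one would like its training to reproduce that of the continuous model. Xu, Chen and Li [1] showed that the Leapfrog ODE-net fails at the first step, because its gradient oscillates from layer to layer with amplitude of order one. They also gave a remedy. A banded matrix $\mathsf T$, independent of the learning problem, turns this gradient into a second order approximation of the continuous one.

Their theorem concerns one gradient, evaluated at smooth parameters. Training applies $\mathsf T$ indefinitely, and every update lies in its range. The rank of $\mathsf T$ therefore counts the degrees of freedom that are trained. This raises three questions:

- *Can some correction train all the parameters and remain accurate for all time?*
- *If not, what is the largest fraction that can be trained?*
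- *How does this fraction depend on the discretization?*

For Leapfrog we show that the largest fraction is one half, among all matrices. For a linear multistep method (LMM) we find the largest fraction $\kappa$ among matrices that preserve descent. Some values follow.

| Method | $\kappa$ |
|---|---|
| Adams–Bashforth | $1$ |
| $z_{l+3}-z_{l+2}+z_{l+1}-z_l=h(f_{l+2}+f_{l+1})$ | $3/4$ |
| Leapfrog | $1/2$ |
| Milne's predictor | $1/4$ |
| $z_{l+k}-z_l=\frac{kh}{k-1}(f_{l+1}+\dots+f_{l+k-1})$ | $1/k$ |

The obstruction lies in the Hessian. The modes that make the discrete gradient oscillate also make the discrete Hessian oscillate, with an amplitude that the continuous Hessian does not control. A strict minimizer of the neural ODE can thus become a saddle point of the ODE-net. A descent correction must confine training to a subspace on which all these oscillations cancel.

Inconsistent discrete adjoints of multistep methods have been studied in optimal control and data assimilation [3, 4, 5], and their weak convergence for BDF methods was proved in [6]. The closest precedent for our mechanism is Hager's observation [7] that a Runge–Kutta discretization of a control problem can diverge unless its weights are positive. For Euler ODE-nets, which need no correction, a neural-ODE limit at long training times was proved in [8]. Restricting the parameters to a few smooth basis functions, as in [9], trains only $o(L)$ directions. We know of no earlier bound on the rank of a correction. Our proofs borrow the classical mode expansion for multistep methods [10], the use of principal minors in matrix stability [11], Strang's argument for nonlinear stability [12], and a theorem of Li and Sze [13].

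Section 2 sets up the problem and describes the oscillating Hessian. Section 3 contains the main results, Theorems 3.1 and 3.3. Section 4 evaluates $\kappa$. The longer estimates are in the appendices.

## 2. Preliminaries

### 2.1. Neural ODEs and ODE-nets

The neural ODE and its loss are
$$\dot z=f(z,\theta(t)),\quad z(0)=x,\qquad \mathcal E(\theta)=\Phi(z(1)),\quad \Phi(z)=\tfrac12|g(z)-y|^2,$$
with $z\in\mathbb R^d$ and $\theta(t)\in\mathbb R^n$. A finite data set is covered by stacking its samples.

Put $h=1/L$ and $t_l=lh$. The ODE-net has parameters $\Theta=(\theta_0,\dots,\theta_{L-1})$, loss $E(\Theta)=\Phi(\mathsf z_L)$, and layers
$$\sum_{i=0}^k\alpha_i\mathsf z_{l+i}=h\sum_{i=0}^{k-1}\beta_if(\mathsf z_{l+i},\theta_{l+i}),\qquad \alpha_k=1. \tag{2.1}$$
As in [1], $\mathsf z_0=x$ and the starting values $\mathsf z_1,\dots,\mathsf z_{k-1}$ come from forward Euler.

Let $\rho(\zeta)=\sum\alpha_i\zeta^i$ and $\sigma(\zeta)=\sum\beta_i\zeta^i$, and let $\mathcal Z$ be the set of roots of $\rho$ of modulus one. The elements of $\mathcal Z\setminus\{1\}$ are the *parasitic roots*, and a method without them is *strongly stable*. The *growth parameter* of $\zeta\in\mathcal Z$ is
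$$\mu_\zeta=\frac{\sigma(\zeta)}{\zeta\rho'(\zeta)}.$$
Consistency gives $\mu_1=1$. Leapfrog has $\rho=\zeta^2-1$, $\sigma=2\zeta$ and $\mu_{-1}=-1$.

**Assumption 2.1.** a) The functions $f,g$ are smooth, and $|f|\le C(1+|\theta|^2)(1+|z|)$. b) The method is zero-stable and has order at least two. c) No parasitic root has growth parameter $0$ or $1$.

This assumption is in force throughout. Solving the linear recursion in (2.1) gives
$$\mathsf z_l=x+h\sum_{i<l}W_{l,i}f(\mathsf z_i,\theta_i). \tag{2.2}$$
The weights are bounded by zero-stability. For $i\ge k$ we have $W_{l,i}=w_{l-i}$, where $\sigma(\zeta)/\rho(\zeta)=\sum_{i\ge1}w_i\zeta^{-i}$. By partial fractions,
$$w_i=\sum_{\zeta\in\mathcal Z}\mu_\zeta\zeta^i+b_i, \tag{2.3}$$
with $b_i$ decaying exponentially.

### 2.2. Training of neural ODEs and ODE-nets

The continuous gradient is $G(\theta)(t)=\partial_\theta f^\top p(t)$, where $-\dot p=\partial_zf^\top p$ and $p(1)=\nabla\Phi(z(1))$. Its derivative $\mathcal H(\theta)$ is a self-adjoint operator on $L^2$. It is the sum of multiplication by $H(t)=p\cdot\partial_\theta^2f$ and an integral operator with bounded kernel.

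Auto-differentiation returns $\gamma(\Theta):=L\nabla E(\Theta)$. The chain rule applied to (2.2) gives
$$\gamma_i=\partial_\theta f(\mathsf z_i,\theta_i)^\top\mathsf p_i,\qquad \mathsf p_i=W_{L,i}\nabla\Phi(\mathsf z_L)+h\sum_{i<l<L}W_{l,i}\,\partial_zf(\mathsf z_l,\theta_l)^\top\mathsf p_l. \tag{2.4}$$
We identify a function with its samples at $t_0,\dots,t_{L-1}$. We write $|v|_\infty=\max_l|v_l|$, $\langle u,v\rangle=h\sum_lu_l\cdot v_l$ and $\|v\|^2=\langle v,v\rangle$.

A *correction* is a sequence of real $L\times L$ matrices $\mathsf T=\mathsf T_L$, independent of the learning problem. As in [1], it acts on each of the $n$ components. We compare the iterations
$$\theta^{j+1}=\theta^j-\eta G(\theta^j),\qquad \Theta^{j+1}=\Theta^j-\eta\mathsf T\gamma(\Theta^j),\qquad \Theta^0=\theta^0. \tag{2.5}$$
We ask for agreement only when the continuous training is well behaved.

**Definition 2.2.** A choice of $(f,g,x,y,\eta,\theta^0)$ with $\eta>0$ is a *regular run* if $\theta^0$ is smooth and $\theta^j$ converges uniformly to some $\theta^*$ with $\|I-\eta\mathcal H(\theta^*)\|_{L^2\to L^2}<1$. A correction is *faithful* if, for every regular run,
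$$\sup_{j\ge0}|\Theta^j-\theta^j|_\infty\to0\qquad\text{as }L\to\infty.$$
It is a *descent correction* if $v^\top\mathsf Tv\ge0$ for all $v$.

Faithfulness asks for no rate and no uniformity over problems. Descent corrections include gradient descent in any linear reparametrization $\Theta=\Theta^0+Rc$, such as weight sharing or splines, for which $\mathsf T=RR^\top$.

### 2.3. Oscillations in the Hessian

For $\mu\in\mathbb C$, let $p^\mu$ solve $-\dot p^\mu=\mu\,\partial_zf^\top p^\mu$ with $p^\mu(1)=\nabla\Phi(z(1))$. The following expansion is of classical type, and is proved in Appendix A.

**Proposition 2.3.** *Let $\Theta$ consist of the samples of a smooth $\theta$. There are smooth functions $q_\zeta$, independent of $h$, such that for $k\le l\le L-\sqrt L$,*
$$\mathsf p_l=\sum_{\zeta\in\mathcal Z}\zeta^{L-l}\big(\mu_\zeta\,p^{\mu_\zeta}(t_l)+h\,q_\zeta(t_l)\big)+O(h^2). \tag{2.6}$$
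*All bounds are uniform for $\theta$ in a bounded subset of $C^\infty$.*

Roots with the same growth parameter enter the leading term together. For each value $\mu$ of the parasitic growth parameters, put
$$x_\mu(i)=\sum_{\zeta\in\mathcal Z:\ \mu_\zeta=\mu}\zeta^i.$$
Then $x_{\bar\mu}=\overline{x_\mu}$. Let $X(i)\in\mathbb R^s$ list $x_\mu(i)$ for real $\mu$, and $\operatorname{Re}x_\mu(i)$, $\operatorname{Im}x_\mu(i)$ for $\operatorname{Im}\mu>0$. Thus $s$ is the number of distinct parasitic growth parameters.

The barriers will come from the following *test problems*, with $n=1$. The state consists of a clock $\hat t$ and finitely many scalars $z^{(a)}$, all starting at $0$:
$$\frac{d\hat t}{dt}=1,\qquad \frac{dz^{(a)}}{dt}=\lambda_az^{(a)}+\tfrac12c_a(\hat t)\,\psi(\theta).$$
Here $\lambda_a\in\mathbb R$, the functions $c_a$ and $\psi\ge0$ are smooth and compactly supported, and $\psi(\theta)=\theta^2$ for $|\theta|\le2$. The ODE-net integrates the clock exactly.

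In both models $\sum_az^{(a)}$ stays in a fixed bounded interval. Take $y=0$, and let $g$ be a smooth compactly supported function of this sum, equal to $(C+2\sum_az^{(a)})^{1/2}$ near that interval. These problems also satisfy the assumptions of [1]. For parameters bounded by $2$, their losses are exactly quadratic:
$$\mathcal E=\text{const}+\frac12\int_0^1H(t)\theta(t)^2\,dt,\qquad E=\text{const}+\frac h2\sum_lD_l\theta_l^2.$$
Here $H=H_1$, where
$$H_\mu(t)=\sum_ac_a(t)e^{\mu\lambda_a(1-t)},$$
and
$$D_l=\sum_ac_a(t_l)P_l^{\lambda_a},\qquad P_i^\lambda=W_{L,i}+h\lambda\sum_{i<l<L}W_{l,i}P_l^\lambda. \tag{2.7}$$
By Proposition 2.3, for $k\le l\le L-\sqrt L$,
$$D_l=H(t_l)+\sum_{\mu\text{ parasitic}}\mu\,H_\mu(t_l)\,x_\mu(L-l)+O(h). \tag{2.8}$$
Write $D=\operatorname{diag}(D_l)$.

**Lemma 2.4.** *Let $\mathsf T$ be faithful, and fix a test problem with $\frac12\le H\le\frac32$. For every sufficiently large $L$, the matrix $I-\frac12\mathsf TD$ has bounded powers.*

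*Proof.* Suppose this fails for infinitely many $L$. For each such $L$, the functions whose samples have a bounded orbit under $I-\frac12\mathsf TD$ form a proper closed subspace of $C^\infty[0,1]$. By Baire's theorem, some $\theta^0$ lies in none of these subspaces. Scale it so that $\sup|\theta^0|\le\frac12$.

With $\eta=\frac12$ we have $\theta^j=(1-H/2)^j\theta^0$. This is a regular run, and it stays bounded by $\frac12$. The discrete iteration is multiplication by $I-\frac12\mathsf TD$ as long as $|\Theta^j|_\infty\le1$. It therefore leaves this cube for each of our values of $L$, contradicting faithfulness. ∎

We will use the following consequence of bounded powers: every nonzero eigenvalue of $\mathsf TD$ has positive real part, and the eigenvalue $0$ is semisimple.

## 3. Limits of modified auto-differentiation

### 3.1. Leapfrog ODE-nets

The first result assumes nothing about the symmetry, sparsity or norm of the correction.

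**Theorem 3.1.** *Every faithful correction of the Leapfrog ODE-net satisfies*
$$\limsup_{L\to\infty}\frac{\operatorname{rank}\mathsf T_L}{L}\le\frac12.$$
*Some faithful correction attains equality.*

In the matrix of [1], rows $1,\dots,L-2$ have their first nonzero entries in distinct columns, so its rank is at least $L-2$. It is therefore not faithful, and neither is any modification of it by a matrix of rank at most $cL$ with $c<1/2$.

The proof rests on the fact that a characteristic polynomial is affine in each column of its matrix.

**Lemma 3.2.** *Let $\mathsf T$ be a real $L\times L$ matrix. Let $D$ be a real diagonal matrix whose diagonal vanishes on a set $\mathcal I$ and at $N_0$ other indices. Suppose $I-\frac12\mathsf T(D+\Delta)$ has bounded powers for every sufficiently small real diagonal $\Delta$ supported on $\mathcal I$. Then*
$$\operatorname{rank}\mathsf T\le L-|\mathcal I|+N_0.$$

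*Proof.* The spectrum of $\mathsf T(D+\Delta)$ is closed under conjugation and lies in the closed right half-plane. Hence $\det(\lambda I+\mathsf T(D+\Delta))$ has nonnegative coefficients. The coefficient of $\lambda^{L-r}$ is
$$e_r(\Delta)=\sum_{|K|=r}\det\mathsf T_{K,K}\prod_{l\in K}(D_l+\Delta_l).$$
Let $r>L-|\mathcal I|$. Every $K$ in this sum meets $\mathcal I$, so $e_r(0)=0$. Since $e_r$ is affine in each $\Delta_l$, its mean over a small cube centered at $0$ equals $e_r(0)$. Being nonnegative, it vanishes on the whole cube.

Thus $0$ is an eigenvalue of $\mathsf T(D+\Delta)$ of multiplicity at least $|\mathcal I|$. It is semisimple, so $\operatorname{rank}\mathsf T(D+\Delta)\le L-|\mathcal I|$. Now choose all $\Delta_l$, $l\in\mathcal I$, nonzero. Then $D+\Delta$ has rank $L-N_0$, and the claim follows. ∎

*Proof of Theorem 3.1.* Attainment follows from Theorem 3.3 and Example 4.2. For the bound, suppose that $\operatorname{rank}\mathsf T_L\ge(\frac12+\varepsilon)L$ for infinitely many $L$. We build one test problem that violates Lemma 2.4.

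Use two scalar states, with $(\lambda_0,c_0)=(0,1)$ and $(\lambda_1,c_1)=(1,c)$ on $[0,1]$, where $|c|\le\frac16$. Then
$$H=1+c(t)e^{1-t}\in[\tfrac12,\tfrac32],\qquad D_l=P_l^0+c(t_l)P_l^1.$$
For Leapfrog, $W_{l,i}$ is positive when $l-i$ is odd and zero when it is even. By (2.7), $P^0_l$ vanishes exactly when $L-l$ is even. Backward induction in (2.7) gives $P_l^1>0$ for all $l$.

We construct $c=\sum_{r\ge1}c^{(r)}$ and depths $L_1<L_2<\cdots$. Before stage $r$ we have a finite union $J$ of closed intervals and points, of total length less than $\varepsilon/2$. It contains the supports of the earlier summands and the grids of the earlier depths. Initially $J$ is empty.

Take a large $L$ with $\operatorname{rank}\mathsf T_L\ge(\frac12+\varepsilon)L$, and form $D$ from the partial sum of $c$. Its diagonal vanishes on
$$\mathcal I=\{l:\ L-l\text{ even},\ t_l\notin J\},\qquad |\mathcal I|\ge\big(\tfrac12-\tfrac\varepsilon4\big)L-O(1).$$
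Every other zero has $t_l\in J$, so $N_0\le\varepsilon L/2+O(1)$. For large $L$, therefore,
$$L-|\mathcal I|+N_0<(\tfrac12+\varepsilon)L.$$
Fix such an $L=L_r$. By Lemma 3.2, there are arbitrarily small $\Delta$ supported on $\mathcal I$ for which $I-\frac12\mathsf T(D+\Delta)$ has unbounded powers.

For each $l\in\mathcal I$, fix a smooth bump $\chi_l$ with $\chi_l(t_l)=1$ whose support avoids $J$ and the other grid points. Make the supports so short that adding them to $J$ keeps its length below $\varepsilon/2$. Then choose $\Delta$ as above, so small that
$$c^{(r)}=\sum_{l\in\mathcal I}\frac{\Delta_l}{P_l^1}\,\chi_l$$
has $C^r$ norm at most $2^{-r}/6$. Add these supports and the grid of depth $L_r$ to $J$.

The sum $c$ is smooth and bounded by $\frac16$. Later summands vanish on the grid of depth $L_r$, so the powers are unbounded at every $L_r$. This contradicts Lemma 2.4. ∎

### 3.2. Linear multistep ODE-nets

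Given points $Y_1,\dots,Y_N\in\mathbb R^s$, call a subspace $U\subset\mathbb R^N$ *$\delta$-neutral* for them if
$$\Big|\sum_{i=1}^NY_iu_i^2\Big|\le\delta\sum_{i=1}^Nu_i^2\qquad\text{for all }u\in U.$$
Let $r(N,\delta)$ be the largest dimension of a $\delta$-neutral subspace for $X(1),\dots,X(N)$, and set
$$\kappa=\inf_{\delta>0}\ \limsup_{N\to\infty}\frac{r(N,\delta)}N. \tag{3.1}$$
This number depends only on the parasitic roots and on which of them share a growth parameter.

**Theorem 3.3.**

*(a) Every faithful descent correction satisfies $\limsup_L\operatorname{rank}\mathsf T_L/L\le\kappa$.*

*(b) For each $\varepsilon\in(0,\frac12)$ there is a symmetric positive semidefinite correction with $\operatorname{rank}\mathsf T_L/L\to\kappa$ such that, for every regular run,*
$$\sup_{j\ge0}|\Theta^j-\theta^j|_\infty=O(h^{2-\varepsilon})\qquad\text{as }L\to\infty.$$

The constant in (b), and the depth from which the estimate holds, depend on the run and on $\varepsilon$.

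*Proof of Theorem 3.3(a).* **Step 1: stability forces positivity.** Suppose $I-\frac12\mathsf TD$ has bounded powers. We claim that $v^\top Dv\ge0$ on $V=\operatorname{range}\mathsf T$.

Since $\mathsf T+\mathsf T^\top$ is positive semidefinite, $\mathsf Tv=0$ implies $\mathsf T^\top v=0$. Hence $\ker\mathsf T=V^\perp$. For $v\in V$, the curve $v(t)=e^{-t\mathsf TD}v$ converges to some $v_\infty\in V$ with $\mathsf TDv_\infty=0$. Then $Dv_\infty\in V^\perp$, so $v_\infty^\top Dv_\infty=0$. The claim follows from
$$\frac d{dt}\,v(t)^\top Dv(t)=-2\,(Dv(t))^\top\mathsf T\,(Dv(t))\le0.$$

**Step 2: the oscillation can be prescribed.** Fix $\varepsilon\in(0,1)$ and $\mathbf a\in\mathbb R^s$. We construct a test problem with $H\equiv1$ and
$$D_l=1+\mathbf a\cdot X(L-l)+O(h),\qquad k\le l\le(1-\varepsilon)L. \tag{3.2}$$

Let $\mathcal W$ be the real vector space of families $(K_\mu)$, indexed by $1$ and the parasitic growth parameters, with $K_{\bar\mu}=\overline{K_\mu}$. By Assumption 2.1c), we can choose $K\in\mathcal W$ with $K_1=1$ and
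$$\sum_{\mu\text{ parasitic}}\mu K_\mu x_\mu=\mathbf a\cdot X.$$
Exponentials with distinct exponents are linearly independent. Hence, for each $t<1$, the vectors $(e^{\mu\lambda(1-t)})_\mu$ with $\lambda\in\mathbb R$ span $\mathcal W$. By compactness, finitely many values $\lambda_a$, $a\ge1$, suffice for all $t\in[0,1-\varepsilon/2]$. The pseudoinverse of a smooth surjective matrix function is smooth, so there are smooth real $c_a$ on this interval with
$$\sum_{a\ge1}c_a(t)e^{\mu\lambda_a(1-t)}=K_\mu-1\qquad\text{for all }\mu.$$

Multiply the $c_a$ by a common cutoff that equals $1$ on $[0,1-\varepsilon]$ and vanishes near $[1-\varepsilon/2,1]$. Add a state with $(\lambda_0,c_0)=(0,1)$. Then $H\equiv1$ on $[0,1]$, and $H_\mu=K_\mu$ on $[0,1-\varepsilon]$. Now (2.8) gives (3.2).

**Step 3: counting.** Fix $\delta>0$, and let $\mathbf a$ range over the coordinate vectors multiplied by $\pm1/\delta$. For large $L$, Lemma 2.4 and Step 1 apply to all $2s$ of these problems.

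Let $U$ consist of the vectors of $V$ supported on $k\le l\le(1-\varepsilon)L$. By (3.2), for large $L$,
$$\Big|\sum_lX_q(L-l)u_l^2\Big|\le2\delta\sum_lu_l^2\qquad(u\in U,\ 1\le q\le s).$$
The codimension of $U$ in $V$ is at most $\varepsilon L+k$. Therefore
$$\operatorname{rank}\mathsf T_L\le r(L,2\sqrt s\,\delta)+\varepsilon L+k.$$
Divide by $L$, let $L\to\infty$, and then let $\delta,\varepsilon\to0$. ∎

To construct the correction in (b), we need to move neutral subspaces from one group of layers to another. The sequence $X(i)$ is a continuous image of an orbit of a torus rotation. By Weyl's equidistribution theorem, its empirical distribution over $N$ consecutive indices converges weakly to a measure $\nu$, uniformly in the starting index.

**Lemma 3.4.** *Fix $\delta>0$. Suppose two lists of $N$ points in a fixed bounded set have empirical distributions sufficiently close to $\nu$. Then a $\delta'$-neutral subspace of dimension $r$ for the first list yields a $(\delta'+\delta)$-neutral subspace of dimension at least $r-\delta N$ for the second.*

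*Proof.* Cover the bounded set by finitely many disjoint cells of diameter at most $\delta$ with $\nu$-null boundaries. The two lists have nearly equal frequencies in each cell, so all but $\delta N$ entries can be matched within cells. Restrict to the vectors that vanish at the unmatched entries, and transport them by the matching. ∎

Put $m=\lceil h^{-\varepsilon/10}\rceil$. By (3.1), Lemma 3.4 and a diagonal argument, there are $N=N_L\to\infty$ with $N\le m$, and $\delta_L\to0$, with the following property. Any $N$ consecutive values of $X$ admit a $\delta_L$-neutral subspace of dimension at least $(\kappa-\delta_L)N$.

Cut the layers $k\le l\le L-\sqrt L$ into blocks of length $N$, discarding the remainder. On each block take such a subspace for the points $X(L-l)$, and impose
$$\sum_{l\in\text{block}}\zeta^lu_l=\sum_{l\in\text{block}}l\,\zeta^lu_l=0\qquad(\zeta\in\mathcal Z). \tag{3.3}$$
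These are at most $2k$ real conditions per block. Let $U$ be the direct sum of the resulting spaces, and let $\Pi$ be the orthogonal projection onto $U$. With $\varphi_0,\dots,\varphi_m$ the orthonormal Legendre polynomials of $L^2(0,1)$, define
$$\mathsf T=\mathsf S+\Pi,\qquad \mathsf Sv=\sum_{a=0}^m\langle\varphi_a,v\rangle\varphi_a. \tag{3.4}$$

The part $\mathsf S$ supplies the accuracy and $\Pi$ supplies the rank. Both are positive semidefinite, so
$$\operatorname{rank}\mathsf T\ge\dim U\ge(\kappa-o(1))L.$$
Appendix B proves the error estimate in (b). Part (a) then gives $\operatorname{rank}\mathsf T/L\to\kappa$.

## 4. Examples

### 4.1. Halfspace depth

The halfspace depth [14] of the origin in $\nu$ is
$$\operatorname{depth}(\nu)=\inf_{\mathbf a\in\mathbb R^s}\nu\{Y:\ \mathbf a\cdot Y\ge0\}.$$

**Proposition 4.1.** *We have $\kappa\le\operatorname{depth}(\nu)$, with equality if $s\le2$. Moreover, $\kappa=1$ if and only if the method is strongly stable.*

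*Proof.* Let $|\mathbf a|=1$. A $\delta$-neutral subspace contains no nonzero vector supported where $\mathbf a\cdot X(i)<-\delta$. Hence
$$r(N,\delta)\le\#\{i\le N:\ \mathbf a\cdot X(i)\ge-\delta\}.$$
Letting $N\to\infty$ and then $\delta\to0$ proves the inequality.

For equality we use [13, Theorem 3.1]. It states that, for a complex square matrix $A$, the largest dimension of a subspace on which $u^*Av\equiv0$ equals the minimum, over complex $|c|=1$, of the number of nonnegative eigenvalues of $cA+\bar cA^*$.

Let $s\le2$, regard $\mathbb R^s$ as a subset of $\mathbb C$, and draw independent samples $Y_1,\dots,Y_M$ from $\nu$. Almost surely their empirical distribution tends to $\nu$, and the convergence is uniform over half-planes. The quoted theorem, applied to $\operatorname{diag}(Y_i)$, gives a complex subspace of dimension at least $(\operatorname{depth}(\nu)-o(1))M$ on which $\sum Y_i|u_i|^2=0$. As a real subspace of $\mathbb R^{2M}$ it has twice this dimension, and it is $0$-neutral for the list in which each $Y_i$ appears twice. Lemma 3.4 gives $\kappa\ge\operatorname{depth}(\nu)$.

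If there is no parasitic root, every subspace is neutral and $\kappa=1$. Otherwise $\nu$ has mean zero and positive variance, so its depth is less than $1$. ∎

In particular, the depth formula covers every method with at most three steps.

**Example 4.2.** If $\rho=\zeta^k-1$, then $\kappa=1/k$. Indeed, $\sum_\mu x_\mu(i)$ is a linear function of $X(i)$. It equals $k-1$ when $k$ divides $i$, and $-1$ otherwise. Thus the depth is at most $1/k$. Conversely, the vectors that are constant on consecutive groups of $k$ entries form a $0$-neutral subspace.

This covers Leapfrog. It covers Milne's predictor, with $k=4$ and $\sigma=\frac43(2\zeta^3-\zeta^2+2\zeta)$, whose parasitic growth parameters are $-\frac53$ and $\frac13$. It also covers the last method in the table, whose parasitic growth parameters all equal $-1/(k-1)$.

**Example 4.3.** Consider the symmetric second order methods
$$\rho=(\zeta-1)(\zeta^2-2\zeta\cos\omega+1),\qquad \sigma=(1-\cos\omega)(\zeta^2+\zeta),\qquad 0<\omega<\pi.$$
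Both parasitic roots have growth parameter $-\frac12$, so $s=1$ and $X(l)=2\cos(l\omega)$. Thus $\kappa$ is the smaller of the densities of the sets $\{l:\cos l\omega\ge0\}$ and $\{l:\cos l\omega\le0\}$.

If $\omega/2\pi$ is irrational, then $\kappa=\frac12$. If it has denominator $M$ in lowest terms, counting vertices of the regular $M$-gon gives
$$\kappa=\begin{cases}\frac12-\frac1{2M},&M\text{ odd},\\[2pt] \frac12,&M\equiv2\pmod4,\\[2pt] \frac12+\frac1M,&M\equiv0\pmod4.\end{cases}$$
So $\kappa$ is discontinuous on a dense subset of this family. The choice $\omega=\pi/2$ gives the value $3/4$ in the table.

### 4.2. Projective rank

Suppose the parasitic roots have distinct growth parameters and generate a finite group $\Gamma$ of order $M$. Form the graph on $\Gamma$ in which $u\sim v$ when $u/v$ is a parasitic root. Let $\kappa_\delta$ be the supremum of $r/d$ over all families $(P_u)_{u\in\Gamma}$ of rank-$r$ orthogonal projections on $\mathbb C^d$, with $r,d$ arbitrary, such that $\|P_uP_v\|\le\delta$ whenever $u\sim v$.

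The number $1/\kappa_0$ is the projective rank of the graph, introduced in quantum information theory [15]. The trainable fraction is given by its approximate version.

**Proposition 4.4.** *In this setting, $\kappa=\lim_{\delta\downarrow0}\kappa_\delta$.*

*Proof.* Up to sign, the coordinates of $X(i)$ are now the real and imaginary parts of the powers $\zeta^i$ of the parasitic roots. Put $\Lambda_u=\operatorname{diag}(u^i)$. If $P$ projects onto a $\delta$-neutral subspace, then $\|P\Lambda_\zeta P\|\le2\delta$ for every parasitic $\zeta$. The family $P_u=\Lambda_uP\Lambda_u^*$ shows that $\kappa\le\kappa_{2\delta}$.

Conversely, take a family as in the definition of $\kappa_\delta$. The vectors $e_u=M^{-1/2}(u^i)_{i=1}^M$ are orthonormal, and $\Lambda_\zeta e_u=e_{\zeta u}$. Hence the compression of $\Lambda_\zeta\otimes I$ to $\bigoplus_ue_u\otimes\operatorname{range}P_u$ has norm at most $\delta$. Viewed over $\mathbb R$, this space has dimension $2Mr$ and is $\sqrt s\,\delta$-neutral for $2d$ periods of $X$. Taking direct sums gives $\limsup_Nr(N,\sqrt s\,\delta)/N\ge r/d$. Take the supremum over families and let $\delta\to0$. ∎

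## 5. Conclusions

One Leapfrog gradient can be corrected by a matrix of almost full rank, but a correction that remains valid throughout training must freeze half of the directions in parameter space. For descent corrections of an LMM, the trainable fraction is exactly $\kappa$, and attaining it costs an arbitrarily small loss in the order of accuracy.

These barriers concern fixed linear post-processing, and they use minimizers with nonzero residual. They do not address the interpolation regime or remedies that alter the network itself. For methods other than Leapfrog, we leave open whether a correction that sometimes points uphill can exceed $\kappa$.

## Appendix A. Proof of Proposition 2.3

The standard convergence theorem for multistep methods [16, Section III.4] gives $\mathsf z_l=z(t_l)+O(h^2)$. By the discrete Gronwall inequality, replacing $\mathsf z_l$ by $z(t_l)$ in (2.4) changes $\mathsf p$ by $O(h^2)$. After this replacement, $u_i=\mathsf p_{L-i}$ satisfies, for $1\le i\le L-k$,
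$$u_i=w_i\nabla\Phi(z(1))+(Ku)_i,\qquad (Ku)_i=h\sum_{r=1}^{i-1}w_{i-r}M(rh)u_r,$$
where $M(t)$ is $\partial_zf^\top$ evaluated at time $1-t$.

Let $\mathcal S$ be the class of sequences $\sum_{\zeta\in\mathcal Z}\zeta^ia_\zeta(ih)+e_i$, where the $a_\zeta$ are smooth, $e_i$ decays exponentially, and neither depends on $h$. We claim that for $u\in\mathcal S$,
$$(Ku)_i=\sum_\zeta\zeta^i\mu_\zeta\int_0^{ih}Ma_\zeta\,dt+h\tilde u_i+O(h^2)\qquad\text{for some }\tilde u\in\mathcal S. \tag{A.1}$$
Insert (2.3). There are four kinds of terms, in which $F$ denotes a smooth function.

1. *Equal roots.* The trapezoidal rule gives
$$h\sum_{r=1}^{i-1}F(rh)=\int_0^{ih}F\,dt-\frac h2\big(F(0)+F(ih)\big)+O(h^2).$$

2. *Distinct roots $\zeta,\zeta'$.* With $\chi=\zeta'/\zeta$, two summations by parts give
$$h\sum_{r=1}^{i-1}\zeta^{i-r}(\zeta')^rF(rh)=h\,\frac{(\zeta')^iF(ih)-\zeta^i\chi F(0)}{\chi-1}+O(h^2).$$

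3. *Terms $h\sum_rb_{i-r}\zeta^rF(rh)$.* Replacing $F(rh)$ by $F(ih)$ costs $O(h^2)$. Write the remaining sum as a full series minus its tail, and replace $F(ih)$ by $F(0)$ in the tail. The result is
$$h\zeta^iF(ih)\sum_{r\ge1}b_r\zeta^{-r}-h\zeta^iF(0)\sum_{r\ge i}b_r\zeta^{-r}+O(h^2).$$

4. *Terms $h\sum_rw_{i-r}M(rh)e_r$.* Replacing $M(rh)$ by $M(0)$ costs $O(h^2)$. By (2.3), the convolution of $w$ and $e$ is a constant linear combination of the $\zeta^i$ plus an exponentially decaying sequence.

This proves (A.1).

Now let $v\in\mathcal S$ have amplitudes $v_\zeta$. Solve the Volterra equations
$$a_\zeta(t)=v_\zeta(t)+\mu_\zeta\int_0^tMa_\zeta,$$
and keep the decaying part of $v$. By (A.1), this defines $u^0\in\mathcal S$ with $(I-K)u^0=v-h\tilde u+O(h^2)$. The same construction applied to $\tilde u$ gives $u^1\in\mathcal S$ with $(I-K)u^1=\tilde u+O(h)$. By Gronwall's inequality,
$$(I-K)^{-1}v=u^0+hu^1+O(h^2).$$
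For $v_i=w_i\nabla\Phi(z(1))$, the amplitudes of $u^0$ are $a_\zeta(t)=\mu_\zeta p^{\mu_\zeta}(1-t)$. The decaying parts are $O(h^2)$ for $i\ge\sqrt L$. Each bound used involves only finitely many derivatives of $\theta$, which gives the stated uniformity. ∎

## Appendix B. Proof of Theorem 3.3(b)

Fix a regular run, and put
$$q=\|I-\eta\mathcal H(\theta^*)\|<1,\qquad \tau=h^2m^7.$$
Constants may depend on the run and on $\varepsilon$, but not on $L$ or $j$. The symbol $o(1)$ refers to $L\to\infty$. Note that $hm^7\to0$. All spaces of scalar sequences are extended componentwise to $\mathbb R^n$-valued sequences.

### B.1. A-priori estimates

**Lemma B.1.** *The matrix function $H$ at $\theta^*$ satisfies $|I-\eta H(t)|\le q$ for all $t$. The functions $\theta^j$ and $\theta^*$ form a bounded subset of $C^\infty$.*

*Proof.* The operator $I-\eta\mathcal H(\theta^*)$ is a compact perturbation of multiplication by $I-\eta H$. The essential norm of that multiplication is $\max_t|I-\eta H(t)|$, which proves the first claim.

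Let $H^j$ be the corresponding matrix function at $\theta^j$. Differentiating (2.5) $r\ge1$ times in $t$ gives
$$\partial_t^r\theta^{j+1}=(I-\eta H^j)\,\partial_t^r\theta^j+R_r^j.$$
The remainder is bounded in terms of $\|\theta^j\|_{C^{r-1}}$, because the differential equations for $z$ and $p$ gain one derivative. Since $H^j\to H$ uniformly, $|I-\eta H^j|\le(1+q)/2$ for large $j$. Induction on $r$ bounds all derivatives uniformly in $j$, and these bounds pass to $\theta^*$. ∎

Differentiating (2.2) in a direction $v$ gives the linearized state
$$\xi_l[v]=h\sum_{i<l}W_{l,i}\big(\partial_zf\,\xi_i[v]+\partial_\theta f\,v_i\big).$$
Differentiating once more and using (2.4) gives
$$E''[u,v]=\Phi''\big[\xi_L[u],\xi_L[v]\big]+h\sum_l\mathsf p_l\cdot f''\big[(\xi_l[u],u_l),(\xi_l[v],v_l)\big]. \tag{B.1}$$
For parameters bounded in $|\cdot|_\infty$, Gronwall's inequality has the following consequences.

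- The sequences $\mathsf z,\mathsf p$ are bounded, and $|\xi[v]|_\infty\le C\|v\|$.
- Changing $\Theta$ by $e$ changes every $\mathsf z_l$ and $\mathsf p_l$ by $O(\|e\|)$.
- By (B.1), the derivative $\gamma'(\Theta)$ is bounded in the operator norm of $\|\cdot\|$. Changing $\Theta$ by $e$ changes it by $O(|e|_\infty)$ in that norm.

Differentiation in a smooth direction $\varphi$ commutes with the discretization. Scale $\varphi$ to have $C^2$ norm one. The solutions of the first and second variational equations are then bounded in $C^3$, so the standard convergence theorem applies to them. At each $\theta^j$ and at $\theta^*$, it gives
$$E'[\varphi]-\mathcal E'[\varphi]=O(h^2\|\varphi\|_{C^2}),\qquad E''[\varphi,\varphi]-\mathcal E''[\varphi,\varphi]=O(h^2\|\varphi\|_{C^2}^2). \tag{B.2}$$
Likewise, $\xi_l[\varphi]$ is within $O(h^2\|\varphi\|_{C^2})$ of its continuous counterpart.

Let $\mathcal P$ be the space of polynomials of degree at most $m$. The Markov and Nikolskii inequalities give
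$$\|\varphi\|_{C^r}\le Cm^{2r+1}\|\varphi\|_{L^2}\qquad(\varphi\in\mathcal P,\ r=0,1,2). \tag{B.3}$$
By Jackson's theorem and (B.3), a smooth function differs from its Legendre projection by $O(m^{-r})$ in the maximum norm, for every $r$. In particular this error is $O(h^2)$, uniformly on bounded subsets of $C^\infty$.

For $\varphi\in\mathcal P$ and $u\in U$, (B.3) and the case $\zeta=1$ of (3.3) give
$$\|\varphi\|^2=(1+O(hm^4))\|\varphi\|_{L^2}^2,\qquad |\langle\varphi,u\rangle|\le Chm^4\|\varphi\|\,\|u\|. \tag{B.4}$$
Thus sampling is almost isometric on $\mathcal P$, and $\mathcal P$ is almost orthogonal to $U$. Let $\Pi_V$ be the orthogonal projection onto $V=\mathcal P+U$. It follows that
$$\operatorname{range}\mathsf T\subset V,\qquad \|\mathsf T-\Pi_V\|=o(1). \tag{B.5}$$

### B.2. Consistency

**Lemma B.2.** *Uniformly in $j$, $|\mathsf T\gamma(\theta^j)-G(\theta^j)|_\infty\le C\tau$.*

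*Proof.* Let $G_m$ be the Legendre projection of $G=G(\theta^j)$. Then
$$|\mathsf T\gamma-G|_\infty\le\underbrace{|\Pi\gamma|_\infty}_{\text{Term I}}+\underbrace{|\mathsf S\gamma-G_m|_\infty}_{\text{Term II}}+\underbrace{|G_m-G|_\infty}_{\text{Term III}}.$$

**Term I.** By (2.6) and Taylor's formula, on each block $\gamma$ is within $O(N^2h^2)$ of a linear combination of the sequences $\zeta^{-l}$ and $l\zeta^{-l}$. Since $\mathcal Z$ is closed under conjugation, (3.3) shows that $\Pi$ annihilates these. The operator norm of $\Pi$ for $|\cdot|_\infty$ is at most $\sqrt N$, so Term I is $O(h^2m^3)$.

**Term II.** By (B.2) and (B.3), each $\langle\varphi_a,\gamma\rangle$ is within $O(h^2m^5)$ of the corresponding Legendre coefficient of $G$. There are $m+1$ coefficients and $|\varphi_a|\le Cm$, so Term II is $O(h^2m^7)$.

**Term III.** This is $O(h^2)$ by Lemma B.1. ∎

### B.3. Stability

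Let $\mathsf H=\gamma'(\theta^*)$, and let $D_l=\mathsf p_l\cdot\partial_\theta^2f(\mathsf z_l,\theta_l)$ be evaluated at $\theta^*$.

**Lemma B.3.** *For $u\in U$, uniformly over the blocks,*
$$\Big|\sum_{l\in\text{block}}u_l^\top(I-\eta D_l)u_l\Big|\le(q+o(1))\sum_{l\in\text{block}}|u_l|^2. \tag{B.6}$$
*For $v\in V$,*
$$\|(I-\eta\mathsf T\mathsf H)v\|\le(q+o(1))\|v\|. \tag{B.7}$$

*Proof.* Grouping the terms of (2.6) by growth parameter gives, on the blocks,
$$D_l=H(t_l)+\sum_{r=1}^sX_r(L-l)\,C_r(t_l)+O(h),$$
with smooth real symmetric matrices $C_r$. Freeze $C_r$ on a block, at a cost of $O(Nh)$, and diagonalize it. Each component of $u$ in its eigenbasis belongs to the $\delta_L$-neutral subspace of that block. The $r$-th term therefore contributes $O(\delta_L+Nh)\sum|u_l|^2$. Lemma B.1 now gives (B.6).

Next we show that
$$|\xi[u]|_\infty=o(1)\|u\|\qquad(u\in U). \tag{B.8}$$
By Gronwall's inequality it suffices to bound $h\sum_{i<l}w_{l-i}\,\partial_\theta f\,u_i$. The part $b$ of (2.3) contributes $O(\sqrt h)\|u\|$. For the modes $\zeta^{l-i}$, freeze $\partial_\theta f$ on each complete block and use (3.3). These blocks contribute $O(Nh)\|u\|$ in total. At most one block is incomplete, and it contributes $O(\sqrt{Nh})\|u\|$. This proves (B.8).

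Write $v=\varphi+u$ with $\varphi\in\mathcal P$ and $u\in U$. By (B.2) and (B.3),
$$E''[\varphi,\varphi]=\mathcal E''[\varphi,\varphi]+o(1)\|\varphi\|^2.$$
By (B.1) and (B.8),
$$E''[u,u]=\langle u,Du\rangle+o(1)\|u\|^2,\qquad E''[u,\varphi]=\langle u,F\rangle+o(1)\|u\|\,\|\varphi\|,$$
where $F_l=\mathsf p_l\cdot f''[(0,\cdot\,),(\xi_l[\varphi],\varphi(t_l))]$.

By (2.6) and the estimate following (B.2), on each block $F$ is within $O(Nh\|\varphi\|_{C^2})$ of a constant linear combination of the sequences $\zeta^{-l}$. Hence (3.3) and (B.3) give $\langle u,F\rangle=O(hm^6)\|u\|\,\|\varphi\|$.

Combining these estimates with (B.4) and (B.6), we obtain
$$|\langle v,(I-\eta\mathsf H)v\rangle|\le(q+o(1))\|v\|^2.$$
The compression of $I-\eta\mathsf H$ to $V$ is self-adjoint, so its norm is at most $q+o(1)$. Now (B.5) gives (B.7). ∎

### B.4. The error for all training times

Put $e^j=\Theta^j-\theta^j$, so that $e^0=0$. By Lemma B.2,
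$$e^{j+1}=e^j-\eta\mathsf T\big(\gamma(\theta^j+e^j)-\gamma(\theta^j)\big)+O(\tau) \tag{B.9}$$
in the maximum norm. Moreover $\Theta^j-\Theta^0\in V$, while $\theta^j-\theta^0$ is within $O(h^2)$ of $\mathcal P$. Hence, uniformly in $j$ and in the maximum norm,
$$e^j=\varphi^j+u^j+O(h^2),\qquad \varphi^j\in\mathcal P,\quad u^j\in U. \tag{B.10}$$

**The mean-square error.** Suppose $\|e^j\|\le h$. Then $|e^j|_\infty\le h^{-1/2}\|e^j\|\le\sqrt h$. Linearize (B.9) at $\theta^*$, and use (B.7) and (B.10):
$$\|e^{j+1}\|\le\big(q+o(1)+C|\theta^j-\theta^*|_\infty+C\sqrt h\big)\|e^j\|+C\tau.$$
The factor in parentheses is bounded for all $j$. There is a $j_0$, independent of $L$, such that it is at most $(1+q)/2$ for $j\ge j_0$ and large $L$. Since $\tau=o(h)$, induction shows that for large $L$ the hypothesis $\|e^j\|\le h$ persists and
$$\sup_j\|e^j\|\le C\tau. \tag{B.11}$$

**The maximum error.** By (B.4), (B.10) and (B.11), $\|\varphi^j\|\le C\tau$. Then (B.3) gives $|e^j-u^j|_\infty\le Cm\tau$, and therefore
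$$|(I-\Pi)e^j|_\infty\le Cm^2\tau. \tag{B.12}$$

Let $D^j$ be defined as $D$ was, but at $\theta^j$. The states and adjoints at $\Theta^j$ and $\theta^j$ differ by $O(\tau)$, and $|e^j|_\infty^2\le C\tau^2/h\le C\tau$. By (2.4),
$$\gamma(\Theta^j)_l-\gamma(\theta^j)_l=D_l^je_l^j+O(\tau).$$
Applying $\mathsf S$ to this difference gives a polynomial of norm $O(\tau)$, hence of maximum $O(m\tau)$.

Let $y^j$ be the restriction of $\Pi e^j$ to one block. Applying $\Pi$ to (B.9) and using (B.12), we find, in the Euclidean norm of that block,
$$y^{j+1}=\Pi(I-\eta D^j)y^j+O(m^3\tau).$$
By (B.6), the linear map on the right has norm at most $q+o(1)+C|\theta^j-\theta^*|_\infty$ on this block of $U$. The same induction as above gives $|y^j|\le Cm^3\tau$, uniformly in $j$ and in the block. Together with (B.12),
$$\sup_j|e^j|_\infty\le Cm^3\tau=Ch^2m^{10}=O(h^{2-\varepsilon}).\qquad ∎$$

## References

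1. Y. Xu, S. Chen and Q. Li, *Correcting auto-differentiation in neural-ODE training*, arXiv:2306.02192.
2. R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, *Neural ordinary differential equations*, NeurIPS, 2018.
3. W. W. Hager, *Rates of convergence for discrete approximations to unconstrained control problems*, SIAM J. Numer. Anal. 13 (1976), 449–472.
4. Z. Sirkes and E. Tziperman, *Finite difference of adjoint or adjoint of finite difference?*, Mon. Weather Rev. 125 (1997).
5. A. Sandu, *Reverse automatic differentiation of linear multistep methods*, in Advances in Automatic Differentiation, Springer, 2008.
6. D. Beigel, M. S. Mommer, L. Wirsching and H. G. Bock, *Approximation of weak adjoints by reverse automatic differentiation of BDF methods*, arXiv:1109.3061.
7. W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math. 87 (2000), 247–282.
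8. P. Marion, Y.-H. Wu, M. E. Sander and G. Biau, *Implicit regularization of deep residual networks towards neural ODEs*, ICLR, 2024.
9. S. Massaroli, M. Poli, J. Park, A. Yamashita and H. Asama, *Dissecting neural ODEs*, NeurIPS, 2020.
10. P. Henrici, *Discrete Variable Methods in Ordinary Differential Equations*, Wiley, 1962.
11. J. Quirk and R. Ruppert, *Qualitative economics and the stability of equilibrium*, Rev. Econ. Stud. 32 (1965).
12. G. Strang, *Accurate partial difference methods II. Non-linear problems*, Numer. Math. 6 (1964).
13. C.-K. Li and N.-S. Sze, *Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations*, Proc. Amer. Math. Soc. 136 (2008); arXiv:0706.1536.
14. J. W. Tukey, *Mathematics and the picturing of data*, Proc. International Congress of Mathematicians, Vancouver, 1974.
15. L. Mančinska and D. E. Roberson, *Quantum homomorphisms*, J. Combin. Theory Ser. B 118 (2016); arXiv:1212.1724.
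16. E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.
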